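# Classifying Many Types with Few Tests through Self-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal must accept good agents and reject bad ones using a costly test that agents may repeat at will. An agent's type is his distribution over test outcomes. Zhang, Cheng, and Conitzer (2021) showed that with one good and one bad type, self-selection gives perfect accuracy. It takes two tests if the principal sets the cost, and $\lfloor 1/c\rfloor+1$ tests if the cost $c$ is fixed and outcomes are continuous.

We extend these theorems to any number $n$ of types. Suppose outcomes are discrete, and good types are $\epsilon$-far from bad ones. Then $\mathrm{poly}(n)/\epsilon$ tests always give perfect accuracy, and $\mathrm{poly}(n)\log(1/\epsilon)$ tests suffice unless some type is nearly deterministic. Neither bound depends on the number of outcomes, and both are tight in $\epsilon$ for every $n\ge3$. The same construction handles every sufficiently small fixed cost with $\lfloor 1/c\rfloor+2$ tests and no continuity assumption, which is new even for two types. For continuous outcomes, we determine the optimal worst-case number of tests exactly. For two types we also determine the optimal expected number, which the earlier work left open.

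## 1 Introduction

Many examinations can be retaken for a fee. A candidate who knows his own ability will enter only if passing is worth the fees he expects to pay. The decision to enter can therefore reveal much more than the scores do.

Zhang, Cheng, and Conitzer (2021), henceforth ZCC, made this precise for a population with one good type $G$ and one bad type $B$. However close the two are, some policy separates them perfectly with at most two tests. With mandatory tests, even telling a fair coin from one of bias $\epsilon$ takes $\Omega(\epsilon^{-2})$ samples.

Populations rarely consist of two types, and a third already defeats the construction. Suppose that $G$ is the average of two bad types, say a well-rounded candidate and two specialists. Under a two-test policy, the expected number of tests is an affine function of the type. So whenever $G$ is willing to enter, one of the bad types is too. Our first question is:

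*How many tests does perfect accuracy take when there are many types?*

ZCC also study the case where the cost of a test is fixed. They give a discrete example in which perfect accuracy is impossible, and prove their positive results for continuous outcomes. Our second question is:

*When does a fixed cost really call for continuous outcomes, and what exactly do they make possible?*

**Our results.** Consider $n$ types, with every good type at total variation distance at least $\epsilon$ from every bad type. The table lists worst-case numbers of tests. Asymptotic bounds are for fixed $n\geq 3$.

| Setting | Two types (ZCC) | $n$ types (this paper) |
|---|---|---|
| Discrete, flexible cost | $2$ | $\Theta(1/\epsilon)$ |
| The same, with outcome probabilities bounded away from $1$ | $2$ | $\Theta(\log(1/\epsilon))$ |
| Discrete, fixed cost | impossible in an example | $\lfloor1/c\rfloor+2$ for all small $c$ |
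| Continuous, fixed cost | $\lfloor1/c\rfloor+1$ | $\max\{d,\lfloor1/c\rfloor\}+1$ |

The upper bounds in the first two rows are polynomial in $n$ and independent of the number of outcomes. In the third row, "small" means that $1/c$ exceeds the corresponding flexible-cost upper bound. Both the order of this threshold in $\epsilon$ and the additive $2$ are best possible, already for two types.

In the last row, $d\le n-1$ is the least degree of a polynomial separating good types from bad ones. That bound is optimal on every instance with full supports. Finally, for two types and continuous outcomes, we prove that a memoryless likelihood-ratio policy minimizes the expected number of tests among all policies.

The main difficulty is the discrete case. A policy with $m$ tests has a finite menu of yes-or-no choices. With these it must control the incentives of all types at once, to a precision exponentially small in $m$.

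**Related work.** The closest work is ZCC, whose model and best-response lemma we use. Retaking and selective reporting are also studied by Kannan et al. (2021) and Ling, Sen, and Ziani (2026), with a focus on admissions. Horowitz et al. (2024) study learning when candidates choose whether to apply. Shi, Wainwright, and Bates (2025) screen heterogeneous agents with menus of hypothesis tests. To our knowledge, the number of tests needed in ZCC's model with more than two types has not been studied.

Our rounding method comes from one-bit sigma-delta quantization. The greedy rule and the filters with quadratically spaced taps are those of Güntürk (2003); see also Deift, Güntürk, and Krahmer (2011). Güntürk and Li (2023) applied sigma-delta quantization to polynomials in Bernstein form, obtaining uniform errors that decay as a power of the degree. We need exponentially small errors at finitely many points of a simplex. We get them by letting the filter and its direction vary with the position.

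McCormack (2025) showed that the sample size needed for a randomized unbiased test in a multinomial model is the least degree of a separating polynomial. Our result for continuous outcomes uses the same correspondence between tests and polynomials. What we add there is a way to meet any prescribed cost with an upward-closed policy and the optimal number of tests.

## 2 Preliminaries

**Types and outcomes.** The outcome space is $[k]=\{1,\dots,k\}$, and a *type* is a distribution $D$ on it. The *spread* of $D$ is
$$s(D)=1-\max_o D(o).$$
An instance consists of disjoint nonempty sets $\mathcal G$ and $\mathcal B$ of good and bad types. For $0<\epsilon\le1/4$ and $0\le\eta<1$, it is an *$(n,\epsilon,\eta)$-instance* if:

- it has at most $n$ types;
- $d_{\rm TV}(G,B)\ge\epsilon$ for all $G\in\mathcal G$ and $B\in\mathcal B$;
- every type has spread at least $\eta$.

Taking $\eta=0$ imposes no restriction. Types with the same label may be arbitrarily close.

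**Policies.** We write a multiset of outcomes as a vector $a\in\mathbb Z_{\ge0}^k$, of size $|a|=\sum_o a_o$. Agents may withhold outcomes, so we identify a policy $\mathcal P$ with the upward-closed set of multisets that it accepts.

Let $X_t$ be the multiset of an agent's first $t$ outcomes, which are drawn independently from his type. Let $T=\min\{t:X_t\in\mathcal P\}$ and $f(D)=\mathbb E_D[T]$. We also write
$$\pi_D(a)=\Pr\nolimits_D[X_{|a|}=a]=\frac{|a|!}{\prod_o a_o!}\prod_o D(o)^{a_o}.$$

**Agents.** Each agent knows his type, values acceptance at $1$, and pays $c\in(0,1)$ per test. He maximizes expected utility and leaves when indifferent.

**Accuracy and efficiency.** A pair $(\mathcal P,c)$ is *perfectly accurate* if every good type takes tests until accepted and every bad type leaves at once without being accepted. It *uses at most $N$ tests* if $T\le N$ almost surely for every good type.

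**Continuous outcomes.** Outcomes are discrete except in Sections 5.2 and 5.3. There, each outcome comes with an independent uniform number in $[0,1]$, which a measurable policy may use. This is ZCC's piecewise constant model.

## 3 Self-Selection as a Rounding Problem

We start from the agents' best response.

**Lemma 1** (ZCC, Lemma 2). *An agent of type $D$ takes tests until accepted if $c\,f(D)<1$, and otherwise leaves immediately.*

Perfect accuracy therefore means
$$f(G)<1/c\le f(B)\qquad\text{for all }G\in\mathcal G,\ B\in\mathcal B.\tag{1}$$
Since policies are upward closed,
$$f(D)=\sum_{t\ge0}\Pr\nolimits_D[T>t]=\sum_{a\notin\mathcal P}\pi_D(a).\tag{2}$$

If multisets could be accepted fractionally, (1) would be a polynomial interpolation problem. The next lemma turns fractional decisions into deterministic ones, with exponentially small error at each type.

**Lemma 2** (Rounding). *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $k\le2n$, $M\le400n$ and $m$ be positive integers. Let $\mathcal D$ be a set of at most $n$ distributions on $[k]$, each with $m\,s(D)\ge C_0n^{10}$. Let $A$ be a set of multisets of size $m$, membership in which depends only on the coordinates modulo $M$. Then for every $y:A\to[-\frac12,\frac12]$ there is $q:A\to\{-1,1\}$ such that*
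$$\Big|\sum_{a\in A}\pi_D(a)\big(y(a)-q(a)\big)\Big|\le10n\exp\Big(-\frac{m\,s(D)}{C_0n^{10}}\Big)\qquad\text{for all }D\in\mathcal D.$$

All proofs are in the appendix. For Lemma 2, we round the multisets one at a time and pass each rounding error on to $n$ later multisets. The shares are chosen so that the error cancels exactly for every type under which the current multiset is typical. Only large deviations are left to contribute.

## 4 The Flexible-Cost Case

### 4.1 Few Tests Suffice for Many Types

Define
$$\Lambda(\epsilon,\eta)=\frac{\ln(e+\eta/\epsilon)}{\eta+\epsilon}.$$
This quantity is decreasing in $\eta$. It equals $1/\epsilon$ at $\eta=0$ and is $O(\log(1/\epsilon))$ for fixed $\eta>0$.

**Theorem 1.** *Every $(n,\epsilon,\eta)$-instance, over any finite outcome space, has a perfectly accurate policy-cost pair that uses $O(n^{12}\Lambda(\epsilon,\eta))$ tests. The implied constant is absolute.*

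So for fixed $n$ and $\eta>0$, optional tests are exponentially more efficient than mandatory ones in the worst case, and they make no errors.

### 4.2 Matching Lower Bounds

One might hope for a bound independent of $\epsilon$, as in the two-type case. There are two obstacles. The first is arithmetic: the polynomial in (2) has integer coefficients, which limits where it can oscillate.

**Proposition 1.** *Let $n\ge3$, $k\ge2$ and $\epsilon<1/(nk)$. Label the types*
$$\Big(\frac1k+i\epsilon,\ \frac1k-i\epsilon,\ \frac1k,\dots,\frac1k\Big),\qquad i=0,\dots,n-1,$$
*alternately good and bad. If a perfectly accurate pair uses at most $N$ tests, then*
$$N\ge(n-2)\,\frac{\ln(1/(nk\epsilon))}{\ln(8k)}.$$

The second obstacle concerns nearly deterministic types. It applies even to the expected number of tests.

**Proposition 2.** *Let $k=2$. Suppose outcome $1$ has probability $\epsilon$ under the good type $G$, and probabilities $0$ and $2\epsilon$ under two bad types. Then every perfectly accurate pair has $f(G)\ge1/(21\epsilon)$.*

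Let $N^*(n,\epsilon,\eta)$ be the least number of tests that suffices for all $(n,\epsilon,\eta)$-instances.

**Corollary 1.** *Fix $n\ge3$ and $0<\eta<1$. As $\epsilon\to0$,*
$$N^*(n,\epsilon,0)=\Theta(1/\epsilon)\qquad\text{and}\qquad N^*(n,\epsilon,\eta)=\Theta(\log(1/\epsilon)).$$

## 5 The Fixed-Cost Case

### 5.1 Cheap Tests Make Continuity Unnecessary

Theorem 1 follows from our main theorem, in which the principal has no control over the cost.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $(n,\epsilon,\eta)$-instance and every cost $c$ with*
$$1/c\ge Cn^{12}\Lambda(\epsilon,\eta),$$
*there is a policy $\mathcal P$ such that $(\mathcal P,c)$ is perfectly accurate and uses at most $\lfloor1/c\rfloor+2$ tests.*

The next proposition shows that the threshold has the right order in $\epsilon$, both at $\eta=0$ and for spreads near $1/2$. It also shows that the number of tests cannot be lowered.

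**Proposition 3.** *Consider one good type $G$ and one bad type $B$.*

*(a) If $G=(0,1)$ and $B=(\epsilon,1-\epsilon)$, then perfect accuracy is impossible whenever $1/c$ is an integer less than $1/\epsilon$.*

*(b) Let $G=(\frac12,\frac12)$, $B=(\frac12+\epsilon,\frac12-\epsilon)$ and $W=\lfloor\frac1{100}\log_2(1/\epsilon)\rfloor$. Then perfect accuracy is impossible for all values $1/c\in(1,W]$ outside a set of Lebesgue measure $O(\sqrt\epsilon)$.*

*(c) If $G$ and $B$ have full support, then there are arbitrarily small costs $c$ at which no perfectly accurate policy uses at most $\lfloor1/c\rfloor+1$ tests.*

Parts (a) and (b) place no limit on the number of tests.

### 5.2 Optimal Worst-Case Efficiency with Continuous Outcomes

With continuous outcomes the dependence on $\epsilon$ disappears. In this subsection $\mathcal G$ and $\mathcal B$ may be infinite.

**Definition 1** (Separating Degree). The *separating degree* $d$ is the least degree of a real polynomial $Q$ in $D(1),\dots,D(k)$ with $Q<0$ on $\mathcal G$ and $Q\ge0$ on $\mathcal B$. It is $\infty$ if there is no such polynomial.

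**Theorem 3.** *Let outcomes be continuous and $c\in(0,1)$. If $d<\infty$, then some perfectly accurate policy uses at most*
$$\max\{d,\lfloor1/c\rfloor\}+1$$
*tests. Conversely, if all types have full support and a perfectly accurate policy uses at most $N$ tests, then $N\ge\max\{d,\lfloor1/c\rfloor\}+1$.*

For two types $d=1$, which recovers Theorem 5 and, for full supports, Proposition 1 of ZCC.

**Corollary 2.** *With continuous outcomes, any $n$ types can be classified perfectly with $\max\{n,\lfloor1/c\rfloor+1\}$ tests, and this is tight for all $n\ge2$ and $c$. If there is only one good type, or only one bad type, then $\max\{3,\lfloor1/c\rfloor+1\}$ tests suffice for every $n$.*

### 5.3 Optimal Expected Efficiency with Continuous Outcomes

ZCC ask how far their fixed-cost policy can be improved in expectation. They prove a lower bound of $1/(2c)$ for one pair of types. We give the exact answer for every pair. Let
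$$R(x)=\max\Big\{\sum_oG(o)h(o)\ :\ h\in[0,1]^k,\ \sum_oB(o)h(o)\le x\Big\}.$$
This is the power of the Neyman–Pearson test of level $x$ based on one outcome.

**Theorem 4.** *Let outcomes be continuous, $G\ne B$ and $c\in(0,1)$. The minimum of $f(G)$ over all perfectly accurate policies is $1/R(c)$. It is attained by a memoryless policy, that is, one that waits for a single outcome from a fixed set.*

We have $R(c)\le c\max_oG(o)/B(o)$, with the maximum over the support of $G$. So under any perfectly accurate pair, discrete or continuous, good agents pay at least $\min_oB(o)/G(o)$ in expectation. Theorem 3 of ZCC proves this bound for memoryless policies only.

## 6 Conclusion and Future Research

Self-selection remains perfectly accurate with many types. With continuous outcomes, the number of tests is governed by the separating degree. With discrete outcomes, a third type forces a dependence on $\epsilon$, and we have determined its order.

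Several questions remain. We have not optimized the large absolute constants, and we only place the dependence on $n$ between $n$ and $n^{12}$. We do not know whether $\Lambda$ is tight when $\eta$ and $\epsilon$ both tend to zero, or whether Proposition 1 extends to the expected number of tests.

## Ethics Statement

As in ZCC, the guarantees assume that agents know their types, face equal costs, and respond to very small differences in utility. Where costs are unequal, self-selection may sort people by ability to pay.

## A Omitted Proofs

We first perturb Güntürk's filter so that its zeros lie at prescribed points near $1$.

**Lemma 3.** *Let $\tau_r=1+25r^2$ for $0\le r<n$. There are numbers $h_r>0$, depending only on $n$ and $r$, with $\sum_rh_r\le1.3$ and the following property. Let $Z$ be any set of at most $n$ positive reals with $|\ln z|\le1/(1000n^3)$ for all $z\in Z$. Then there are reals $\mu_r$ with $|\mu_r|\le h_r$ and*
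$$\sum_r\mu_rz^{\tau_r}=1\qquad\text{for all }z\in Z.$$

*Proof.* Enlarge $Z$ to $n$ distinct points $z_1,\dots,z_n$ in the same range. For integers $0\le\nu_1<\dots<\nu_n$, the ratio
$$S_\nu(z)=\det(z_l^{\nu_t})/\det(z_l^{t-1})$$
is a Schur polynomial. It has nonnegative coefficients and degree at most $\sum_t\nu_t$, and
$$S_\nu(1,\dots,1)=\prod_{t<t'}\frac{\nu_{t'}-\nu_t}{t'-t}$$
(Macdonald 1995, Chapter I, Sections 3 and 5). If $\nu_n\le25n^2$, then $S_\nu(z)$ is therefore within a factor $e^{1/40}$ of $S_\nu(1,\dots,1)$.

In particular, the linear system for $\mu$ is nonsingular. By Cramer's rule, $|\mu_r|=S_\nu(z)/S_\tau(z)$, where $\nu$ is obtained from $\tau$ by replacing $\tau_r$ with $0$ and sorting. Hence
$$|\mu_r|\le h_r:=e^{1/20}g_r,\qquad g_r=\prod_{t\ne r}\frac{\tau_t}{|\tau_t-\tau_r|}.$$
We have $g_0=\prod_{t=1}^{n-1}(1+\frac1{25t^2})\le e^{\pi^2/150}$. For $r\ge1$,
$$g_r\le\frac{g_0}{25r^2}\prod_{\substack{1\le t<n\\t\ne r}}\frac{t^2}{|t^2-r^2|}=\frac{g_0}{25r^2}\cdot\frac{2\,((n-1)!)^2}{(n-1-r)!\,(n-1+r)!}\le\frac{2g_0}{25r^2}.$$
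So $\sum_rh_r\le e^{1/20+\pi^2/150}(1+\pi^2/75)<1.3$. ∎

**Proof of Lemma 2.** Put $\delta=10^{-7}n^{-5}$, $H=10^4n^3$ and $C_0=10^{16}$. Then $M\tau_r\le H$ for all $r$. Every $D\in\mathcal D$, with $s=s(D)$, satisfies
$$H\le\delta ms/2\qquad\text{and}\qquad20H^2\le ms/(8n).\tag{3}$$
Call $a\in A$ *typical for $D$* if $\|a-mD\|_\infty\le\delta ms$.

*Choosing directions.* Choose weights $w_1,\dots,w_k\in[1,2]$ such that
$$|\ln(w_oD(o))-\ln(w_{o'}D(o'))|\ge1/(8n^2)$$
for every $D\in\mathcal D$ and all distinct $o,o'$ in its support. This can be done one weight at a time. At each step, at most $nk\le2n^2$ intervals of length $1/(4n^2)$ are forbidden for $\ln w_o$, and their total length is less than $\ln2$.

The *leading pair* of a vector $a$ is the set of indices of the two largest numbers $w_oa_o$. Let $\{i,j\}$, with $i<j$, be the leading pair of $D$. At least two outcomes have probability at least $s/k\geq s/(2n)$ under $D$. So $w_iD(i)$ and $w_jD(j)$ are at least $s/(2n)$, and
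$$D(i),D(j)\ge s/(4n).\tag{4}$$
By the choice of weights, $w_iD(i)$ and $w_jD(j)$ exceed every other $w_oD(o)$ by at least $s/(32n^3)>8\delta s$. Consequently,
$$\|a-mD\|_\infty\le2\delta ms\ \Longrightarrow\ a\text{ has the unique leading pair }\{i,j\}.\tag{5}$$

*Defining transfers.* Suppose $a\in A$ is typical for at least one member of $\mathcal D$. By (5), all such members share the leading pair $\{i,j\}$ of $a$. Let $v=\mathbf e_i-\mathbf e_j$ be the difference of the corresponding unit vectors.

For any such $D$, (4) shows that $a_i/(mD(i))$ and $a_j/(mD(j))$ are within $4n\delta$ of $1$. In particular $a_i,a_j\ge ms/(8n)\ge20H^2$. For integers $0\le\ell\le H$,
$$\pi_D(a+\ell v)=\pi_D(a)\,\kappa(\ell)\Big(\frac{D(i)a_j}{D(j)a_i}\Big)^{\ell},\qquad\kappa(\ell)=\prod_{t=1}^{\ell}\frac{1-(t-1)/a_j}{1+t/a_i}.$$
The factor $\kappa(\ell)$ does not depend on $D$, and $\kappa(\ell)\ge1-\ell^2/\min(a_i,a_j)\ge0.95$.

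The numbers $z_D=\big(D(i)a_j/(D(j)a_i)\big)^M$ satisfy $|\ln z_D|\le16n\delta M\le1/(1000n^3)$. Apply Lemma 3 to these numbers, and set
$$\lambda(a,\,a+M\tau_rv)=\mu_r/\kappa(M\tau_r),\qquad0\le r<n.$$
All other entries $\lambda(a,b)$ are zero, including those where $a$ is typical for no member of $\mathcal D$. Each $a+M\tau_rv$ belongs to $A$ and is lexicographically later than $a$. By construction,
$$\sum_b\lambda(a,b)\pi_D(b)=\pi_D(a)\qquad\text{whenever $a$ is typical for $D$}.\tag{6}$$

If $\lambda(a,b)\ne0$, then $a$ and $b$ have the same leading pair, by (3) and (5). So $b$ and $r$ determine $a$, and
$$\sum_a|\lambda(a,b)|\le\sum_rh_r/0.95\le3/2\qquad\text{for all }b.\tag{7}$$

*Rounding.* Process $b\in A$ in lexicographic order. Let
$$x(b)=y(b)+\sum_a\lambda(a,b)u(a).$$
Set $q(b)=1$ if $x(b)\ge0$ and $q(b)=-1$ otherwise, and put $u(b)=x(b)-q(b)$. By (7) and induction, $|x(b)|\le2$ and $|u(b)|\le1$. For $D\in\mathcal D$,
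$$\sum_b\pi_D(b)\big(y(b)-q(b)\big)=\sum_au(a)\Big(\pi_D(a)-\sum_b\lambda(a,b)\pi_D(b)\Big).$$
By (6), only those $a$ that are not typical for $D$ contribute. By (3), each such $a$, and each $b$ with $\lambda(a,b)\ne0$, is at distance more than $\delta ms/2$ from $mD$. Using (7), the absolute value of the sum is at most
$$\tfrac52\Pr\nolimits_D\big[\|X_m-mD\|_\infty>\delta ms/2\big].$$
Every coordinate of $X_m$ is binomial with variance at most $ms$. By Bernstein's inequality and a union bound, the probability is at most $2k\exp(-\delta^2ms/12)$. The lemma follows. ∎

**Proof of Theorem 1.** Apply Theorem 2, proved below, with $1/c=Cn^{12}\Lambda(\epsilon,\eta)$, and note that $\Lambda\ge4/5$. ∎

**Proof of Proposition 1.** The types have full support, so the policy accepts all multisets of size $N$. Let $D_x=(1+x,1-x,1,\dots,1)/k$ and $g(x)=k^{N-1}f(D_x)$. By (2), $g$ is a polynomial of degree less than $N$ with integer coefficients. The absolute values of these coefficients sum to at most
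$$\sum_{t<N}k^{N-1-t}(k+2)^t\le N(2k)^N.$$
Hence $|g'|\le N^2(2k)^N\le(8k)^N$ on the complex unit circle.

By (1), the values of $g$ at $x=ik\epsilon$, for $0\le i<n$, alternately rise and fall strictly. So $g'$ is not identically zero, and it has at least $n-2$ zeros in $(0,nk\epsilon)$. Divide $g'$ by the largest power of $x$ that divides it. The quotient has a nonzero integer constant term, so Jensen's formula gives $1\le(8k)^N(nk\epsilon)^{n-2}$. ∎

**Proof of Proposition 2.** Index types by the probability $p$ of outcome $1$. Write $(j,i)$ for the multiset with $j$ copies of outcome $1$ and $i$ copies of outcome $2$. Let $t=f(0)$, which is the least $i$ such that $(0,i)$ is accepted. If $t>1/(20\epsilon)$, then
$$f(\epsilon)\ge\sum_{i<t}(1-\epsilon)^i\ge\frac{1-e^{-1/20}}\epsilon\ge\frac1{21\epsilon}.$$

Suppose instead that $t\le1/(20\epsilon)$. We show that $f(2\epsilon)<f(\epsilon)$, contradicting (1). By (2), $f(p)=t+P(p)-Q(p)$. Here $P$ sums $\pi_p$ over rejected multisets of size at least $t$, and $Q$ sums it over accepted multisets of size less than $t$. Since $f(\epsilon)<f(0)$, we have $P(\epsilon)<Q(\epsilon)$.

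Let $j_0\ge1$ be the least first coordinate occurring in $Q$, and let $i_0=t-1-j_0$. By upward closure, $(j_0,i_0)$ occurs in $Q$. Split $P=P_1+P_2$, where $P_1$ contains the terms with $j<j_0$. Comparing term by term, and using $(1-2\epsilon)^t\ge0.9$, gives
$$Q(2\epsilon)\ge0.9\cdot2^{j_0}Q(\epsilon),\qquad P_1(2\epsilon)\le2^{j_0-1}P_1(\epsilon).$$

A term $(j_0+h,i)$ of $P_2$ has $i<i_0$, because it is rejected. It has $i>i_0-h$, because its size is at least $t$. So for each $h\ge0$ there are at most $h$ such terms, each with binomial coefficient at most $\binom{i_0+j_0}{j_0}t^h$. Since $Q(\epsilon)\ge0.95\binom{i_0+j_0}{j_0}\epsilon^{j_0}$,
$$P_2(2\epsilon)\le\binom{i_0+j_0}{j_0}(2\epsilon)^{j_0}\sum_{h\ge1}h\,10^{-h}\le0.14\cdot2^{j_0}Q(\epsilon).$$
Together with $P_1(\epsilon)<Q(\epsilon)$, these bounds give
$$f(2\epsilon)-f(\epsilon)\le\big[(2^{j_0-1}-1)+0.14\cdot2^{j_0}-(0.9\cdot2^{j_0}-1)\big]Q(\epsilon)<0.\qquad∎$$

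**Proof of Corollary 1.** The upper bounds are Theorem 1. The first lower bound is Proposition 2. For the second, use Proposition 1 with a fixed $k$ such that $1-1/k>\eta$. ∎

**Proof of Theorem 2.** All implied constants are absolute, and $C$ is taken sufficiently large.

*Step 1: reducing the number of outcomes.* There are $P\le n^2/4$ pairs $(G,B)$. For each, choose $S_{GB}\subseteq[k]$ with $G(S_{GB})-B(S_{GB})\ge\epsilon$. Draw independent uniform numbers $t_{GB}\in[-1,1]$ and let
$$x=\frac12\mathbf 1+\frac1{4P}\sum_{G,B}t_{GB}\mathbf 1_{S_{GB}}\in\Big[\frac14,\frac34\Big]^k.$$
The quantity $\langle G-B,x\rangle$ has slope at least $\epsilon/(4P)$ in $t_{GB}$. So its absolute value is below $\epsilon/n^4$ with probability at most $4P/n^4$. Since $4P^2/n^4<1$, we can fix $x$ with $|\langle G-B,x\rangle|\ge\epsilon/n^4$ for all pairs.

Let $x'$ be a vertex of the polytope
$$\{x'\in[0,1]^k:\langle D,x'\rangle=\langle D,x\rangle\text{ for all types }D\}.$$
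It has at most $n$ fractional coordinates. Merge all outcomes with $x'_o=0$ into one outcome, and all those with $x'_o=1$ into another. Each merged outcome has probability at most $3/4$ under every type.

A policy for the merged outcomes induces one for the original outcomes with the same $T$. So we may work with the merged instance, which has these properties:

1. $k\le n+2\le2n$.
2. $d_{\rm TV}(G,B)\ge\epsilon/n^4$ for all pairs, because $x'$ is constant on each merged outcome.
3. Every type has spread at least $\min(\eta,1/4)\ge\eta/4$.
4. For each outcome $o$, the types in $\mathcal D_o=\{D:D(o)>1-\epsilon\}$ all have the same label.

For property 4, if $\mathcal D_o$ is nonempty then $o$ is an original outcome, as $\epsilon\le1/4$. Any two types in $\mathcal D_o$ were then at distance less than $\epsilon$ before merging.

Write $1/c=m+\theta$, with $m$ an integer and $-0.6\le\theta<0.4$. By property 3, every type, with $s=s(D)$, has $\Lambda(\epsilon,s)\le4\Lambda(\epsilon,\eta)$. Hence
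$$m(s+\epsilon)\ge(C/8)\,n^{12}\ln(e+s/\epsilon).\tag{8}$$
Call a type *regular* if $s\ge\epsilon/20$. For regular types,
$$ms\ge(C/168)\,n^{12}\ln(e+s/\epsilon).\tag{9}$$

*Step 2: a statistic with the right signs.* Fix a type $D$, and put
$$r=\Big\lceil\frac1{2(s+\epsilon)}\Big\rceil,\qquad\gamma_D=\frac{\epsilon}{4n^4(s+\epsilon)}.$$
Let $D'$ have the opposite label. Choose a set $S$ with $|D(S)-D'(S)|\ge\epsilon/n^4$. After complementing if needed, $S$ omits a most likely outcome of $D$, so $D(S)\le s$.

For $0\le p\le\min(1,s+\epsilon)$, the derivative of $(1-p)^r$ has absolute value at least $r/2$. The interval between $D(S)$ and $D'(S)$ meets this range in length at least $\epsilon/n^4$. Thus
$$|(1-D(S))^r-(1-D'(S))^r|\ge\gamma_D.$$
On a block of $r$ outcomes, define
$$\psi_{D,D'}=\mathbb I[\text{no outcome of the block lies in }S]-(1-D'(S))^r\in[-1,1].$$
Let $Y_D$ be the product, over all $D'$ of the opposite label, of two copies of $\psi_{D,D'}$, with all factors evaluated on disjoint blocks. By (8), these blocks fit within the first $\lfloor m/2\rfloor$ outcomes.

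For any type $F$, we have $\mathbb E_FY_D=\prod_{D'}(\mathbb E_F\psi_{D,D'})^2$. This is nonnegative, vanishes when $F$ and $D$ have opposite labels, and is at least $\gamma_D^{2n}$ when $F=D$. So $Y=\frac1{4n}\big(\sum_BY_B-\sum_GY_G\big)$ satisfies
$$|Y|\le\frac14,\qquad\mathbb E_BY\ge\frac{\gamma_B^{2n}}{4n},\qquad\mathbb E_GY\le-\frac{\gamma_G^{2n}}{4n}.\tag{10}$$
For $|a|=m$, let $\bar Y(a)$ be the average of $Y$ over all orderings of $a$. Then $\bar Y(X_m)=\mathbb E_D[Y\mid X_m]$ for every $D$.

*Step 3: a substitute for noise.* Take a prime $M\in[200n,400n]$ and let $\phi(a)=\sum_oo\,a_o\bmod M$. For every $M$-th root of unity $\omega\ne1$,
$$\Big|\sum_oD(o)\omega^o\Big|^2\le1-\Big(1-\cos\frac{2\pi}M\Big)\Big(1-\sum_oD(o)^2\Big)\le1-\frac{8s}{M^2}.$$
By Fourier inversion, for every $t\ge m/2$ and every set $K$ of residues,
$$\Big|\Pr\nolimits_D[\phi(X_t)\in K]-\frac{|K|}M\Big|\le Me^{-2ms/M^2}.\tag{11}$$

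Let $\ell=\lfloor M(1-2\theta)/3\rfloor$, and define
$$I=\{0,\dots,\ell-1\},\qquad J=\{\ell+k,\dots,M-1\}.$$
Their densities are $\alpha=\ell/M\le11/15$ and $\beta=1-\alpha-k/M\ge1/4$. Define $y_0$ by
$$-\alpha+\beta(1+y_0)/2=\theta.\tag{12}$$
Then $\beta y_0=3\alpha-(1-2\theta)+k/M$ has absolute value at most $0.01$, so $|y_0|\le0.04$.

*Step 4: a policy for the regular types.* Let $A=\{a:|a|=m,\ \phi(a)\in J\}$ and $y=y_0+\bar Y$. By (9) and (10), Lemma 2 applies to the regular types, and gives $q:A\to\{-1,1\}$. Define $\mathcal P_0$ as follows.

- Reject all multisets of size at most $m-2$.
- Accept a multiset $a$ of size $m-1$ iff $\phi(a)\in I$.
- Reject a multiset $a$ of size $m$ iff $a\in A$ and $q(a)=1$.
- Accept all multisets of size at least $m+1$.

Adding one outcome cannot move $\phi$ from $I$ into $J$, so $\mathcal P_0$ is upward closed. By (2), its expected number of tests is
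$$f_0(D)=m-\Pr\nolimits_D[\phi(X_{m-1})\in I]+\frac12\sum_{a\in A}\pi_D(a)(1+q(a)).$$

Let $D$ be regular, and put $\xi_D=\exp(-ms/(C_0n^{10}))$. By (11), the probability above is $\alpha+O(n\xi_D)$. By Lemma 2, the sum is
$$\mathbb E_D\big[\mathbb I[\phi(X_m)\in J]\,(1+y_0+Y)\big]+O(n\xi_D).$$
Condition on the first $\lfloor m/2\rfloor$ outcomes, which determine $Y$, and apply (11) to the remaining ones. The last expression becomes $\beta(1+y_0+\mathbb E_DY)+O(n\xi_D)$. By (12),
$$f_0(D)=\frac1c+\frac\beta2\,\mathbb E_DY+O(n\xi_D).\tag{13}$$

*Step 5: nearly deterministic types.* We modify $\mathcal P_0$ using property 4. For each $o$ with $\mathcal D_o$ nonempty and good, add the upward-closed set
$$\{a:|a|\ge m-1,\ a_o\ge m-1-\epsilon m/2\}.$$
Then, for each $o$ with $\mathcal D_o$ nonempty and bad, remove the downward-closed set
$$\{a:|a|\le m,\ |a|-a_o\le\epsilon m/2\}.$$
The result $\mathcal P$ is upward closed, and we still have $T\in\{m-1,m,m+1\}$.

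Let $Z_o$ be the number of the first $m$ outcomes that differ from $o$. The modification for $o$ can affect $T$ only on the event $E_o=\{Z_o\le\epsilon m/2+1\}$. On $E_o$, outcome $o$ forms a strict majority, so these events are disjoint.

Suppose $D$ is not regular, and let $o$ be its most likely outcome. Then $D\in\mathcal D_o$. By Markov's inequality, $Z_o\le\epsilon m/2$ with probability at least $0.9$. On that event, $T=m-1$ if $D$ is good and $T=m+1$ if $D$ is bad. So $f(D)\le m-0.8<1/c$ in the first case, and $f(D)\ge m+0.8>1/c$ in the second.

Suppose $D$ is regular. If $D\in\mathcal D_o$, the modification for $o$ can only lower $T$ when $D$ is good, and only raise it when $D$ is bad. If $D\notin\mathcal D_o$, then $\mathbb E_DZ_o\ge m\max(s,\epsilon)\ge6$. In that case $E_o$ implies $Z_o\le\frac23\mathbb E_DZ_o$, and the Chernoff bound gives $\Pr_D[E_o]\le e^{-ms/18}\le\xi_D$. So the modifications move $f(D)$ in the wrong direction by at most $2k\xi_D$.

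By (10) and (13), a regular type therefore has $f(D)$ on the correct side of $1/c$ by at least
$$\frac{\gamma_D^{2n}}{32n}-O(n\xi_D).$$
The first term is at least $\exp\big(-O(n^2\ln(e+s/\epsilon))\big)$. By (9),
$$\xi_D\le\exp\Big(-\frac{C}{168\,C_0}\,n^2\ln(e+s/\epsilon)\Big).$$
So the difference is positive when $C$ is a large enough absolute constant. This proves (1).

Finally, $T\le m+1\le1/c+1.6$, so $T\le\lfloor1/c\rfloor+2$. ∎

**Proof of Proposition 3.** (a) Under a perfectly accurate policy, $t=f(G)$ is an integer with $t\le1/c-1$, and $t$ copies of outcome $2$ are accepted. Hence $f(B)\le t/(1-\epsilon)<1/c$, contradicting (1).

(b) We may assume that $\epsilon$ is small. Let $N=\lfloor\log_2(1/\epsilon)\rfloor$, so that $W\le N/100$. Suppose (1) holds with $1/c\le W$. The multiset $(W,W)$ is accepted, since otherwise $T>W$ always. So every rejected multiset has a coordinate less than $W$. From
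$$\sum_{j\le W}\binom tj\le16^W(17/16)^t,\tag{14}$$
we obtain $\Pr[T>t]\le2^{1+4W-0.9t}$ under both types.

Let $F=\sum_{t<N}\Pr_G[T>t]$. The corresponding sum for $B$ differs from $F$ by at most $N^2\epsilon$. Thus $f(G)$ and $f(B)$, and hence $1/c$, lie within $O(2^{-0.86N})$ of $F$.

The number $F$ is determined by the rejected multisets of size less than $N$. They form a downward-closed subset of the grid, which is determined by the lengths of its first $W$ rows and first $W$ columns. These are two nonincreasing sequences in $\{0,\dots,N\}$. By (14), $F$ takes at most $\binom{N+W}W^2\le2^{0.26N}$ values. So the feasible values of $1/c$ are covered by intervals of total length $O(2^{-0.6N})=O(\sqrt\epsilon)$.

(c) Take any integer $N\ge2$, and let $1/c=N-\gamma$ with $0<\gamma<\min_oB(o)^{N-1}$. Then $\lfloor1/c\rfloor+1=N$. A perfectly accurate policy using at most $N$ tests accepts every multiset of size $N$. Since $f(G)<N$, it also accepts some multiset of size $N-1$. Then $f(B)\le N-\min_oB(o)^{N-1}<1/c$, a contradiction. ∎

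**Proof of Theorem 3.** Let $m=\max\{d,\lfloor1/c\rfloor\}$, and let $Q$ be a separating polynomial of degree $d$. Using $\sum_oD(o)=1$, make $Q$ homogeneous of degree $m$. There is then a symmetric function $y:[k]^m\to\mathbb R$ with $\mathbb E_D\,y(o_1,\dots,o_m)=Q(D)$ for all $D$.

Since $1<1/c<m+1$, there is $\rho\in(0,1)$ with
$$1+\rho+\dots+\rho^{m-1}+\rho^{m+1}=1/c.$$
Choose $\gamma>0$ so small that $\rho+\gamma y$ takes values in $[0,1]$.

Write outcomes as pairs $(o,u)\in[k]\times[0,1]$. Accept every multiset that has size more than $m$ or contains an outcome with $u>\rho$. Of the remaining multisets, reject those of size less than $m$. Reject one of size $m$ iff the fractional part of $\sum_iu_i/\rho$ is less than $\rho+\gamma y(o_1,\dots,o_m)$. This policy is upward closed.

Given that all $u_i\le\rho$, the fractional part is uniform on $[0,1)$ and independent of the $o_i$. Therefore
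$$f(D)=\sum_{t<m}\rho^t+\rho^m\big(\rho+\gamma Q(D)\big)=\frac1c+\gamma\rho^mQ(D).$$
This gives (1) with at most $m+1$ tests.

For the converse, the types are mutually absolutely continuous, so $T\le N$ almost surely under all of them. Each $\Pr_D[T>t]$ is a polynomial in $D$ of degree at most $t$. By (1), the polynomial $\sum_{t<N}\Pr_D[T>t]-1/c$ is separating, so $d\le N-1$.

Moreover, $f(G)<f(B)\le N$ shows that the event $T<N$ has positive probability under $G$, and hence under $B$. Thus $1/c\le f(B)<N$, which gives $N\ge\lfloor1/c\rfloor+1$. ∎

**Proof of Corollary 2.** Some linear functional takes distinct values on the $n$ types. Univariate interpolation then gives $d\le n-1$.

For tightness, take $n$ collinear types of full support with alternating labels. After adding a small positive constant, a separating polynomial changes sign $n-1$ times along the line. So $d=n-1$.

If $G$ is the only good type, use $Q(D)=\|D-G\|_2^2-\gamma$ with $\gamma>0$ small. If $B$ is the only bad type, use $Q(D)=-\|D-B\|_2^2$. In both cases $d\le2$. Now apply Theorem 3. ∎

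**Proof of Theorem 4.** Let $h$ attain $R(c)$. By increasing $h$ if necessary, assume $\sum_oB(o)h(o)=c$. Accept as soon as an outcome $(o,u)$ has $u<h(o)$. This is the likelihood-ratio policy in the proof of Theorem 4 of ZCC. It has $f(B)=1/c$ and $f(G)=1/R(c)$.

To see that $R(c)>c$, take $S$ with $G(S)>B(S)$. For small $\gamma>0$, the vector with entries $c+\gamma(\mathbb I[o\in S]-B(S))$ is feasible and has value greater than $c$. So the policy is perfectly accurate.

Now let $\mathcal P$ be any perfectly accurate policy. For $N\ge1$, let $\mathcal P_N$ additionally accept all multisets of size at least $N$, and let $T_N=\min(T,N)$. Let $V(a)$ be the expected number of further tests that a bad agent holding the multiset $a$ needs under $\mathcal P_N$. Put $v_N=V(\emptyset)\in[1,N]$.

By upward closure, adding an outcome cannot increase $V$. So for every rejected $a$, the function
$$h_a(o,u)=\frac{V(a)-V(a\cup\{(o,u)\})}{v_N}$$
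takes values in $[0,1]$. Its mean under $B$ is exactly $1/v_N$. Averaging over $u$ shows that its mean under $G$ is at most $R(1/v_N)$.

Along a good agent's sequence of outcomes, these decrements sum to $1$ by time $T_N$. Taking expectations,
$$1\le R(1/v_N)\sum_{t\ge0}\Pr\nolimits_G[T_N>t]\le R(1/v_N)\,f(G).$$
As $N\to\infty$, $v_N$ increases to $f(B)\ge1/c$. The function $R$ is continuous and nondecreasing, so $f(G)\ge1/R(c)$. ∎
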